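\documentclass[10pt]{article}
\usepackage[textwidth=6.5in,textheight=8.6in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\range}{Range}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\def\X{\mathbb X}\def\Y{\mathbb Y}\def\T{\mathbb T}\def\V{\mathbb V}\def\R{\mathbb R}
\def\cA{\mathcal A}\def\cD{\mathcal D}\def\cJ{\mathcal J}\def\cL{\mathcal L}
\def\cN{\mathcal N}\def\cQ{\mathcal Q}\def\cR{\mathcal R}\def\cS{\mathcal S}
\def\bK{\mathbf K}\def\sgs{{\sf sGS}}
\def\ip#1#2{\langle #1,#2\rangle}

\title{\bf\Large On the Relative Speed of Symmetric Gauss-Seidel ADMM\\ and Directly Extended ADMM}
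\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The symmetric Gauss-Seidel based alternating direction method of multipliers (sGS-ADMM) was designed to be convergent and yet as fast as the directly extended multi-block ADMM. We prove a quantitative form of the second property for polyhedral problems with $s$ blocks, near a strictly complementary solution. Suppose that the directly extended ADMM, with any prescribed sequence of penalty parameters and step-lengths, halves the worst-case local error in $k_0$ iterations. Then the untuned sGS-ADMM reduces this error by a factor $\varepsilon$ in $O(C_sk_0\log(s/\varepsilon))$ iterations, where $C_s=1/(1-\cos(\pi/s))$, whatever the dimension and conditioning. For constant parameters and $s\ge3$, the number $C_s$ is exactly the supremum of the ratio between the total relaxation times of the two methods. The proofs rest on a determinant identity that the parameters cannot alter. The identity also has a global consequence. Over all two-block convex problems with injective constraint blocks and given bounds on the initial errors, no adaptive parameter rule improves the worst-case product of the primal and dual residuals of the classic ADMM, run with a suitable constant penalty, by more than a factor $1+O(1/k)$ at iteration $k$. For nonpolyhedral problems with differentiable block updates, such as strictly complementary semidefinite programs, we obtain a dimension-free comparison of the linearized iterations, with constant parameters and with the sGS iterates averaged.
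\end{abstract}

{\small
\noindent{\bf Keywords.} Alternating direction method of multipliers; Augmented Lagrangian method; Symmetric Gauss-Seidel decomposition; Lower complexity bound

\smallskip
\noindent{\bf AMS Subject Classification.} 90C25; 65K05; 90C05; 90C22; 65F10}

\section{Introduction}

Let $\X$ and $\Y_1,\ldots,\Y_s$, $s\ge2$, be Euclidean spaces, and write $y=(y_1;\ldots;y_s)$ with $y_i\in\Y_i$. We study the problem
\begin{equation}\label{prob}
\min_y\Big\{p(y)+\frac12\ip{y}{\cQ y}\ \Big|\ \cA y=c\Big\},\qquad p(y):=\sum_{i=1}^sp_i(y_i),\quad \cA y:=\sum_{i=1}^s\cA_iy_i .
\end{equation}
Each $p_i$ is closed, proper and convex, and each $\cA_i:\Y_i\to\X$ is linear. The operator $\cQ\succeq0$ does not couple $y_s$ with the other blocks. We assume throughout that $\cQ_{ii}+\cA_i^*\cA_i\succ0$, so that all the block subproblems below have unique solutions. The problem is called \emph{polyhedral} if $\cQ=0$ and every $p_i$ is polyhedral. Its augmented Lagrangian function is
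$$
\cL_\sigma(y;x):=p(y)+\frac12\ip{y}{\cQ y}+\ip{x}{\cA y-c}+\frac\sigma2\|\cA y-c\|^2 .
$$

A \emph{sweep} is a finite list of block indices, and its \emph{multiplicity} $m\ge1$ is the largest number of times that an index occurs in it. Fix a sweep and operators $\cD_i\succeq0$. Iteration $k$ of the corresponding alternating direction method of multipliers (ADMM) starts from $y=y^k$ and performs
\begin{equation}\label{scheme}
\left\{
\begin{array}{l}
y_i\leftarrow\argmin\limits_{y_i'}\Big\{\cL_{\sigma_k}\big((y_{<i};y_i';y_{>i});x^k\big)+\frac{\sigma_k}2\|y_i'-y_i\|^2_{\cD_i}\Big\}\quad\mbox{for each $i$ of the sweep in turn};\\[3mm]
y^{k+1}=y,\qquad x^{k+1}=x^k+\tau_k\sigma_k(\cA y^{k+1}-c).
\end{array}\right.
\end{equation}
We allow any $\sigma_k>0$ and any $\tau_k\in\R$. The parameters are \emph{prescribed} if they do not depend on the initial point. They may depend on $k$, on the problem and on its solutions. They are \emph{adaptive} if they may also depend on the iterates.

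The directly extended ADMM uses the sweep $1,2,\ldots,s$, and it can diverge when $s\ge3$ \cite{chyy}. The symmetric Gauss-Seidel (sGS) sweep is
\begin{equation}\label{sgssweep}
s-1,\ \ldots,\ 2,\ 1,\ 2,\ \ldots,\ s-1,\ s .
\end{equation}
By \emph{sGS-ADMM} we mean \eqref{scheme} with this sweep, $\cD_i=0$, $\tau_k=1$ and an arbitrary constant penalty, which we normalize to $1$ by scaling the constraint. For $s=2$ this is the classic ADMM. It converges whenever $p_2,\ldots,p_{s-1}$ are linear and a Karush-Kuhn-Tucker (KKT) point exists \cite{sty,lst16,cst}. Chen, Li, Sun and Toh \cite{clst} showed that, when the objective is also linear in $y_s$, the method is an inexact proximal augmented Lagrangian method (ALM) and admits every step-length in $(0,2)$.

The same paper sets two requirements for a multi-block ADMM: it should come with a convergence guarantee, and it should be no slower than the direct extension. As far as we know, the evidence for the second requirement is entirely numerical. The known linear rates under error bounds \cite{hsz,clst} cannot settle it, because a comparison needs a \emph{lower} bound for the competing method on the same instance. Such a bound should also survive parameter tuning. Implementations adjust the penalty \cite{hyw} and enlarge the step-length \cite{clst}, and for gradient descent a step-size schedule alone improves the order of convergence \cite{ap}.

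The closest earlier results concern constant parameters. For two blocks, the local iteration on a polyhedral problem is linear, and its rate is the cosine of a Friedrichs angle \cite{boley,bauschke,lfp}. For linear systems, Sun, Luo and Ye \cite{sly} expressed the eigenvalues of the expected randomly permuted ADMM through those of block coordinate descent. Our determinant identity can be viewed as a nonstationary form of their relation. Xiao, Xiao and Sun \cite{xxs} gave examples with many blocks on which sGS-ADMM is much slower than the randomly permuted ADMM. Applegate et al.\ \cite{ahll} exhibited a quadratic gap between last iterates and restarted averages for a primal-dual method. Recently, Chen et al.\ \cite{csyzz} proved $\Omega(k^{-1/2})$ lower bounds for the KKT residual of the two-block ADMM.

With $C_s:=1/(1-\cos(\pi/s))$, our contributions are the following.
\begin{itemize}
\item
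We prove a speed limit on \emph{every} polyhedral instance, near any strictly complementary solution. With any sweep and any prescribed parameters, \eqref{scheme} needs at least $1/(3m\theta^2)$ iterations to halve the worst-case error, where $\theta$ is the smallest positive singular value of the normalized constraint map on the active face (Theorem \ref{thm:limit}). For the directly extended ADMM with adaptive parameters in an arbitrary compact set, a similar limit holds on a doubled instance (Theorem \ref{thm:adapt}).

\item
In the same local polyhedral setting, sGS-ADMM is at most $O(mC_s\log(s/\varepsilon))$ times slower in reaching accuracy $\varepsilon$ than any such prescribed method is in halving the error (Theorem \ref{thm:main}). For constant parameters and $s\ge3$, its total relaxation time is at most $C_s$ times that of a convergent directly extended ADMM, and $C_s$ is best possible (Proposition \ref{prop:sharp}). In particular, $C_3=2$.

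\item
For general two-block convex problems with given bounds on the initial errors, we determine the best worst-case product of the primal and dual residuals over all adaptive parameter rules, including its leading constant. The classic ADMM with unit step-length and a suitable constant penalty attains this constant (Theorem \ref{thm:two}). This result is global.

\item
For nonpolyhedral problems whose block updates are differentiable at the solution, we bound the error of the \emph{averaged} linearized sGS iterates by the accumulated error of the linearized direct extension with the same penalty and a constant step-length in $(0,2]$ (Theorem \ref{thm:avg}). We make no instance-wise claim about the last sGS iterate on such problems.
\end{itemize}

The lower bounds do not cover extrapolation, multiplier updates inside a sweep, deterministic changes of the sweep, or separately adapted penalties for the individual constraints.

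\subsubsection*{Organization}
Section \ref{sec:exam} lists problems and methods that fit our framework. Section \ref{sec:limit} proves the speed limit. Section \ref{sec:comp} derives the comparison and its sharpness, and then treats two-block and nonpolyhedral problems. Section \ref{sec:concl} concludes.

\subsubsection*{Notation}
\begin{itemize}
\item For a linear map $B$, we write $B^*$ for its adjoint, $B^\dag$ for its pseudoinverse and, if it is square, $\varrho(B)$ for its spectral radius. If $B\succeq0$, then $\|v\|_B^2:=\ip{v}{Bv}$.
\item We write $u=(y,x)$, $y_{<i}=(y_1;\ldots;y_{i-1})$ and $y_{>i}=(y_{i+1};\ldots;y_s)$.
\item When $\cQ=0$, we give $\Y_i$ the inner product $\ip{\cA_i\,\cdot}{\cA_i\,\cdot}$, so that $\cA_i^*\cA_i=I$. This does not change the iterates, the proximal terms being kept as quadratic forms. The primal and dual residuals are then
$$
\eta_P^k:=\|\cA y^k-c\|,\qquad \eta_D^k:=\dist\big(-\cA^*x^k,\partial p(y^k)\big).
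$$
\end{itemize}

\section{Illustrative Examples}\label{sec:exam}

\subsection{Problems}
Consider a linear program in standard form whose linearly independent equality constraints are divided into groups $\mathcal G_ix=b_i$, $i=2,\ldots,s$. Its dual is the polyhedral problem
$$
\min_y\Big\{\delta_{\R^n_+}(y_1)-\sum_{i=2}^s\ip{b_i}{y_i}\ \Big|\ y_1+\sum_{i=2}^s\mathcal G_i^*y_i=c\Big\},
$$
where $\delta$ denotes an indicator function. Basis pursuit and least absolute deviation fitting are also polyhedral. Replacing $\R^n_+$ by the positive semidefinite cone gives the dual of a semidefinite program (SDP). One further block, restricted to the range of the Hessian, gives the dual of a convex quadratic SDP. These two classes were used in the experiments of \cite{clst}, and they are treated in Section \ref{sec:curved}.

\subsection{Methods}
Scheme \eqref{scheme} contains the directly extended ADMM in any order, its semi-proximal versions, and the sGS sweep with any step-lengths. It also contains the ALM whose subproblems are solved by warm-started block coordinate descent: take $\tau_k=0$ during an inner loop and $\tau_k=1$ at its end. In that case $k$ counts the inner sweeps, and the penalty may grow at any rate. Methods of this type were compared numerically with ADMM in \cite{ey}. Residual balancing \cite{hyw} and inner stopping tests are examples of adaptive rules.

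\section{A Speed Limit for Polyhedral Problems}\label{sec:limit}

We first reduce \eqref{scheme} to a linear iteration, and then identify a quantity whose decay does not depend on the parameters.

\begin{assumption}\label{ass}
Problem \eqref{prob} is polyhedral, and $u^*=(y^*,x^*)$ is a strictly complementary KKT point: $\cA y^*=c$ and $g_i^*:=-\cA_i^*x^*\in\ri\partial p_i(y_i^*)$ for all $i$.
\end{assumption}

Every solvable polyhedral problem has such a point, by the Goldman--Tucker theorem \cite{gt} applied to its linear programming reformulation. In particular, a unique KKT point is strictly complementary.

Let $\T_i$ be the orthogonal complement of the span of $\partial p_i(y_i^*)-g_i^*$, and put $\T:=\T_1\times\cdots\times\T_s$. Let $A_i$ and $A$ be the restrictions of $\cA_i$ and $\cA$ to $\T_i$ and $\T$. The \emph{tangent problem} is to minimize the zero function over $y\in\T$ subject to $Ay=0$. Its KKT set is $\bK:=\ker A\times\ker A^*$. We disregard the trivial case $A=0$. Let $\V:=\range(A)$, and let $\theta$ be the smallest positive singular value of $A$.

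\begin{lemma}\label{lem:tangent}
Suppose that Assumption \ref{ass} holds. Then,
\begin{itemize}
\item[\bf(a)] near $u^*$, the KKT set of \eqref{prob} coincides with $u^*+\bK$;
\item[\bf(b)] for each $k$ and each compact set of parameters in $(0,\infty)\times\R$, the following holds for all sufficiently small $u^0-u^*\in\T\times\X$. For $j\le k$, the points $u^j-u^*$ are the iterates of \eqref{scheme} for the tangent problem, and
$$
\eta_P^j=\|A(y^j-y^*)\|,\qquad\eta_D^j=\|A^*(x^j-x^*)\|.
$$
\end{itemize}
\end{lemma}
\begin{proof}
Since $p_i$ is polyhedral, $p_i(y_i^*+h)-p_i(y_i^*)$ equals the support function of $\partial p_i(y_i^*)$ for small $h$. Thus $g\in\partial p_i(y_i^*+h)$ if and only if $g\in\partial p_i(y_i^*)$ and $h$ is normal to this set at $g$. As $g_i^*$ is a relative interior point, for $(y_i,g)$ near $(y_i^*,g_i^*)$ we get
\begin{equation}\label{graph}
g\in\partial p_i(y_i)\quad\Longleftrightarrow\quad y_i-y_i^*\in\T_i\ \mbox{ and }\ g-g_i^*\in\T_i^\perp .
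\end{equation}
This proves (a). The first $k$ iterations for the tangent problem, including their intermediate points, are linear in $u^0-u^*$, with coefficients bounded uniformly in the parameters. If $u^0-u^*$ is small, \eqref{graph} shows that their translates by $u^*$ satisfy the optimality conditions of the original subproblems, whose solutions are unique. The formulas for the residuals follow from \eqref{graph} as well.
\end{proof}

For prescribed parameters, we define the \emph{local error factors} by running the method on the tangent problem:
\begin{equation}\label{ek}
e_k:=\sup\big\{\dist(u^k,\bK)\ \big|\ u^0\in\T\times\X,\ \dist(u^0,\bK)\le1\big\}.
\end{equation}
By Lemma \ref{lem:tangent}, $e_k$ is also the worst ratio of the final to the initial distance from the KKT set of \eqref{prob}, over initial points sufficiently close to $u^*$ with $y^0\in y^*+\T$.

\subsection{Prescribed Parameters}

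For the tangent problem, put $r:=Ay$ and $v:=r+x/\sigma_k$. A visit to block $i$ adds to $y_i$ the vector $d\in\T_i$ that minimizes $\|v+A_id\|^2+\|d\|^2_{\cD_i}$. This vector is linear in $v$, and its optimality condition gives
$$
\|v\|^2-\|v+A_id\|^2=\|d\|^2+2\|d\|^2_{\cD_i}\ge\|d\|^2 .
$$
Hence a sweep replaces $y$ by $y-\cS v$ and $v$ by $Ev$, where the linear maps $\cS$ and $E:=I-A\cS$ do not depend on the parameters. Summing over the visits and applying the Cauchy--Schwarz inequality within each block, we obtain
\begin{equation}\label{descent}
\|\cS v\|^2\le m\big(\|v\|^2-\|Ev\|^2\big),\qquad\forall\,v\in\X .
\end{equation}
The component of $x$ in $\V^\perp=\ker A^*$ stays constant and affects nothing else. We therefore take $x\in\V$ and regard $E$ as an operator on $\V$. Then
\begin{equation}\label{distform}
\dist^2(u,\bK)=\|A^\dag r\|^2+\|x\|^2 .
\end{equation}
Fix a unit vector $\bar v\in\V$ with $AA^*\bar v=\theta^2\bar v$. Part (b) of the next result adapts an argument known for the quantum union bound \cite{gao,ov}.

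\begin{proposition}\label{prop:det}
Suppose that Assumption \ref{ass} holds. Then, for every $k\ge1$,
\begin{itemize}
\item[\bf(a)] there are real polynomials $\phi_{ij}$, depending only on the parameters used, such that
\begin{equation}\label{det}
\begin{pmatrix}r^k\\x^k\end{pmatrix}
=\begin{pmatrix}\phi_{11}(E)&\phi_{12}(E)\\ \phi_{21}(E)&\phi_{22}(E)\end{pmatrix}
\begin{pmatrix}r^0\\x^0\end{pmatrix}
\quad\mbox{and}\quad(\phi_{11}\phi_{22}-\phi_{21}\phi_{12})(\mu)=\mu^k;
\end{equation}
\item[\bf(b)] it holds that $\ip{\bar v}{E^k\bar v}\ge(1-mk\theta^2)/(1+mk\theta^2)$.
\end{itemize}
\end{proposition}
\begin{proof}
{\bf(a)} We have $r^{j+1}+x^j/\sigma_j=E(r^j+x^j/\sigma_j)$ and $x^{j+1}=x^j+\tau_j\sigma_jr^{j+1}$. Thus iteration $j$ is obtained by substituting $E$ for $\mu$ in
\begin{equation}\label{onestep}
\begin{pmatrix}1&0\\ \tau_j\sigma_j&1\end{pmatrix}
\begin{pmatrix}\mu&(\mu-1)/\sigma_j\\0&1\end{pmatrix},
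\end{equation}
and this matrix has determinant $\mu$.

\smallskip\noindent
{\bf(b)} Let $t:=\ip{\bar v}{E^k\bar v}$. By \eqref{descent}, $|t|\le\|E^k\bar v\|\le1$. Since $\bar v-E^k\bar v=A\sum_{j<k}\cS E^j\bar v$ and $\|A^*\bar v\|=\theta$,
$$
(1-t)^2\le k\theta^2\sum_{j<k}\|\cS E^j\bar v\|^2\le mk\theta^2\big(1-\|E^k\bar v\|^2\big)\le mk\theta^2(1-t^2).
$$
Hence $1-t\le mk\theta^2(1+t)$, which is the assertion.
\end{proof}

The operator $E$ need not be normal, and it may even be nilpotent. Its eigenvalues alone therefore do not give a lower bound in terms of $\theta$. Part (b) below uses \eqref{det} as an operator identity instead.

\begin{theorem}\label{thm:limit}
Suppose that Assumption \ref{ass} holds. For any sweep of multiplicity $m$, any $\cD_i\succeq0$, any prescribed parameters and any $k\ge1$,
$$
{\bf(a)}\quad e_k\ge\varrho(E)^{k/2};\qquad\qquad{\bf(b)}\quad\sqrt2\,e_k^2\ge\frac{1-mk\theta^2}{1+mk\theta^2}.
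$$
In particular, $e_k\le1/2$ implies $k\ge1/(3m\theta^2)$.
\end{theorem}
\begin{proof}
Write $\Phi_{ij}:=\phi_{ij}(E)$. The number $e_k$ is the norm of the block operator $(\Phi_{ij})$ on $\V\times\V$ with respect to \eqref{distform}.

\smallskip\noindent
{\bf(a)} If $Ew=\mu w$ with $w\ne0$, the complexification of this operator leaves $\mathbb Cw\times\mathbb Cw$ invariant and has determinant $\mu^k$ there. It thus has an eigenvalue of modulus at least $|\mu|^{k/2}$.

\smallskip\noindent
{\bf(b)} We run the method three times. The start $(r^0,x^0)=(0,\bar v)$ leads to $(a,b):=(\Phi_{12}\bar v,\Phi_{22}\bar v)$, so $\|A^\dag a\|^2+\|b\|^2\le e_k^2$. The start $(b,0)$ gives
$$
|\ip{\bar v}{\Phi_{11}b}|=|\ip{A^*\bar v}{A^\dag\Phi_{11}b}|\le\theta e_k\|A^\dag b\|\le e_k\|b\| .
$$
The start $(a,0)$ gives $\|\Phi_{21}a\|\le e_k\|A^\dag a\|$. By \eqref{det}, $E^k\bar v=\Phi_{11}b-\Phi_{21}a$. Consequently,
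$$
\ip{\bar v}{E^k\bar v}\le e_k\big(\|b\|+\|A^\dag a\|\big)\le\sqrt2\,e_k^2 ,
$$
and Proposition \ref{prop:det}(b) applies. If $e_k\le1/2$, the fraction in (b) is less than $1/2$, which gives the last statement.
\end{proof}

\begin{remark}\label{rem:random}
Suppose that the sweeps are drawn independently from a fixed distribution on finitely many sweeps of multiplicity at most $m$, as in the randomly permuted ADMM. The expected iterates then follow the same recursion with the means of $\cS$ and $E$, and these satisfy \eqref{descent} by Jensen's inequality. Since the distance to $\bK$ is convex, Theorem \ref{thm:limit}(b) remains valid with the expected distance in \eqref{ek}.
\end{remark}

\subsection{Adaptive Parameters}

An adaptive rule may choose different parameters in the three runs above. We prevent this by placing two runs in one problem. The \emph{double} of \eqref{prob} consists of two independent copies of it, and its $i$-th block comprises the $i$-th blocks of both copies. In the \emph{mirrored double}, the $i$-th block comprises block $i$ of the first copy and block $s+1-i$ of the second. Both have the same $\theta$ as \eqref{prob}.

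\begin{theorem}\label{thm:adapt}
Suppose that Assumption \ref{ass} holds. Fix $k\ge1$ and a compact set of parameters in $(0,\infty)\times\R$. In each of the following cases, there are initial points arbitrarily close to $(u^*,u^*)$, with $\eta_P^0\eta_D^0>0$, for which the stated bound holds under every adaptive rule with values in that set.
\begin{itemize}
\item[\bf(a)] For the sweep $1,\ldots,s$ with $\cD_i=0$, applied to the mirrored double,
$$
\eta_P^k\eta_D^k\ge\frac{1-k\theta^2}{1+k\theta^2}\,\eta_P^0\eta_D^0 .
$$
\item[\bf(b)] For any sweep whose operator $E$ has a real eigenvalue $\mu$, applied to the double, $\eta_P^k\eta_D^k\ge|\mu|^k\eta_P^0\eta_D^0$.
\end{itemize}
If $p=0$, no restriction on the parameters is needed.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:tangent} and scaling, it suffices to prove the bounds for the tangent problem and for every parameter sequence. If $p=0$, this reduction is exact without any restriction. Primes refer to the second copy.

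\smallskip\noindent
{\bf(a)} Here $E$ is a product of orthogonal projections, so the sweep acts on the second copy as $E^*$. Start the two copies from $(r,x)=(\theta\bar v,0)$ and $(r',x')=(0,\bar v)$, so that $\eta_P^0=\eta_D^0=\theta$. After $k$ iterations, \eqref{det} gives
$$
\ip{r}{x'}-\ip{x}{r'}=\theta\ip{\phi_{11}(E)\bar v}{\phi_{22}(E^*)\bar v}-\theta\ip{\phi_{21}(E)\bar v}{\phi_{12}(E^*)\bar v}=\theta\ip{E^k\bar v}{\bar v}.
$$
The left-hand side is at most $\|(r,r')\|\,\|(x,x')\|\le\eta_P^k\eta_D^k/\theta$. Now apply Proposition \ref{prop:det}(b).

\smallskip\noindent
{\bf(b)} Let $w$ be a unit eigenvector for $\mu$. Start the copies from $(\alpha w,0)$ and $(0,\beta w)$ with any $\alpha,\beta>0$. Then $\eta_P^k$ and $\eta_D^k/\|A^*w\|$ are the lengths of the two rows of the matrix $(\phi_{ij}(\mu))\,{\rm Diag}(\alpha,\beta)$. Their product is at least the modulus $\alpha\beta|\mu|^k$ of its determinant.
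\end{proof}

On these instances, a parameter rule can exchange primal for dual feasibility, but it cannot push their product below a bound that is independent of the rule.

\begin{remark}
Some device such as doubling is necessary. Let $Ew=\mu w$ with $0<\mu<1$, and suppose that $x^j$ and $r^{j+1}\ne0$ are multiples of $w$. An adaptive rule can choose $\tau_j$ so that $x^{j+1}=\varepsilon r^{j+1}$, and then $\sigma_{j+1}=\varepsilon(1-\mu)/\mu$. This gives $(r^{j+2},x^{j+2})=(0,\varepsilon r^{j+1})$ for any $\varepsilon>0$.
\end{remark}

\section{The Comparison Property}\label{sec:comp}

We now bound the error of sGS-ADMM from above. For use in Section \ref{sec:curved}, the first lemma allows a tangent problem of the form
\begin{equation}\label{qp}
\min_{y\in\T}\Big\{\frac12\ip{y}{Hy}\ \Big|\ Ay=0\Big\},\qquad N:=H+A^*A=I+L+L^*.
\end{equation}
Here $H\succeq0$ does not couple $y_s$ with the other blocks, and $L$ is strictly block lower triangular. Under Assumption \ref{ass}, $H=0$. Put $M:=I+L$ and $\cR(u):=(Hy+A^*x,Ay)$, so that $\bK=\ker\cR$. From now on, primes denote restriction to the first $s-1$ blocks. We use the seminorm
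$$
|u|^2:=\|L'y'\|^2+\|A_sy_s\|^2+\|x\|^2
$$
and the constant $\gamma:=s(s-1)/2$. The following lemma is a standard estimate for the semi-proximal ADMM, with its constants made explicit.

\begin{lemma}\label{lem:fejer}
The iterates of sGS-ADMM for \eqref{qp} satisfy $|u^{k+1}|\le|u^k|\le\sqrt\gamma\,\|u^0\|$. Their averages $\bar u^k:=(u^1+\cdots+u^k)/k$ satisfy
$$
\|\cR(\bar u^k)\|\le\frac{s(s-1)}k\dist(u^0,\bK).
$$
\end{lemma}
\begin{proof}
The blocks of $N$ have norm at most $1$, since $N\succeq0$ has identity diagonal blocks. Hence $\|L'\|^2\le(s-1)(s-2)/2$, $\|A'\|^2\le s-1$ and $|u|\le\sqrt\gamma\,\|u\|$.

By the sGS decomposition theorem \cite[Theorem 1]{lst19}, the visits $s-1,\ldots,1,\ldots,s-1$ produce the minimizer over $y'$ of the augmented Lagrangian function plus $\frac12\|L'(y'-y'^k)\|^2$. Write $u=u^{k+1}$ and $\Delta u=u^{k+1}-u^k$. The optimality conditions are
\begin{equation}\label{opt}
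H'y'+A'^*x=A'^*A_s\Delta y_s-L'^*L'\Delta y',\qquad H_{ss}y_s+A_s^*x=0,\qquad Ay=\Delta x .
\end{equation}
Pair the first two equations with $y'$ and $y_s$, add them, and use $A'y'=\Delta x-A_sy_s$. This gives
$$
|u^{k+1}|^2-|u^k|^2=-2\ip{y}{Hy}-\|L'\Delta y'\|^2-\|\Delta x-A_s\Delta y_s\|^2\le0 .
$$
Next, sum \eqref{opt} over the first $k$ iterations. Since $\|A'\|^2+\|L'\|^2\le\gamma$ and $\gamma\ge1$, we get
$$
k\|\cR(\bar u^k)\|\le\sqrt\gamma\,|u^k-u^0|\le2\gamma\|u^0\| .
$$
Subtracting a point of $\bK$ from $u^0$ subtracts it from all the iterates, so $\|u^0\|$ can be replaced by $\dist(u^0,\bK)$.
\end{proof}

We return to $H=0$. Let $\Pi_i:=I-A_iA_i^*$, an orthogonal projection on $\V$, and define
$$
E_d:=\Pi_s\cdots\Pi_1,\qquad\widehat E:=E_dE_d^*,\qquad\rho:=\|E_d\|,\qquad\V_s:=\V\cap\ker A_s^* .
$$
The sweep $1,\ldots,s$ has the operator $E_d$. The operator of the sweep \eqref{sgssweep} maps $\V$ into $\V_s$ and agrees with $\widehat E$ on $\V_s$. As $\widehat E$ also maps into $\V_s$, the two have the same eigenvalues. The next lemma is the source of the constant $C_s$. In it we use the quadratic form
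$$
q(r):=\frac12\big(\|r\|^2+\|A^\dag r\|^2\big),\qquad r\in\V .
$$

\begin{lemma}\label{lem:wirt}
Suppose that Assumption \ref{ass} holds. Then $\rho<1$, and
\begin{itemize}
\item[\bf(a)] $\ip{r}{(I-\widehat E)^{-1}r}=\min\{\|My\|^2\mid Ay=r\}$ for all $r\in\V$;
\item[\bf(b)] $\ip{r}{(I-\widehat E)^{-1}r}\le C_s\,q(r)$ for all $r\in\V_s$;
\item[\bf(c)] if $E$ belongs to a sweep of multiplicity $m$ and $I-E$ is invertible, then $\ip{r}{(I-E)^{-1}r}\ge q(r)/m$ for all $r\in\V$.
\end{itemize}
\end{lemma}
\begin{proof}
{\bf(a)} The forward sweep has $\cS=M^{-1}A^*$, so $E_d=I-AM^{-1}A^*$. Since $M+M^*-A^*A=I$, we obtain
$$
I-\widehat E=(AM^{-1})(AM^{-1})^*.
$$
This operator is positive definite on $\V$, so $\rho<1$. Assertion (a) is the formula for the least-norm solution of $AM^{-1}z=r$.

\smallskip\noindent
{\bf(b)} Take $y=A^\dag r$, and put $h_0:=0$ and $h_i:=\sum_{l\le i}A_ly_l$. Then $(My)_i=A_i^*h_i$ and $(My)_s=A_s^*r=0$, so $\|My\|^2\le\sum_{i<s}\|h_i\|^2$. Moreover, $h_{s-1}=r-A_sy_s$ with $r\perp A_sy_s$. Therefore
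$$
2q(r)=\|y\|^2+\|r\|^2=\sum_{i=1}^{s-1}\|h_i-h_{i-1}\|^2+\|h_{s-1}\|^2\ge\Big(2-2\cos\frac\pi s\Big)\sum_{i=1}^{s-1}\|h_i\|^2 .
$$
The last step is the discrete Wirtinger inequality \cite{ftt}: the tridiagonal matrix of order $s-1$ with diagonal $2$ and off-diagonal entries $-1$ has smallest eigenvalue $2-2\cos(\pi/s)$. Now (b) follows from (a).

\smallskip\noindent
{\bf(c)} Let $w:=(I-E)^{-1}r$, so that $A\cS w=r$. By \eqref{descent},
$$
\|A^\dag r\|^2\le\|\cS w\|^2\le m\big(\|w\|^2-\|w-r\|^2\big)=m\big(2\ip wr-\|r\|^2\big).
$$
Since $m\ge1$, this proves (c).
\end{proof}

\begin{proposition}\label{prop:rate}
Suppose that Assumption \ref{ass} holds. The local error factors of sGS-ADMM satisfy
$$
\rho^k\le e_k^\sgs\le2s\,\rho^{k-3},\qquad\forall\,k\ge3 .
$$
The lower bound holds for the sweep \eqref{sgssweep} with $\cD_i=0$ and any prescribed parameters.
\end{proposition}
\begin{proof}
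The lower bound is Theorem \ref{thm:limit}(a). For the upper bound, we may assume that $u^0\perp\bK$. By \eqref{opt}, $x^k\in\V_s$ for $k\ge1$, and so $r^k=x^k-x^{k-1}\in\V_s$ for $k\ge2$. This is the invariance behind the equivalence theorem of \cite{clst}. From then on, the iteration decouples in an orthonormal eigenbasis of $\widehat E$ on $\V_s$. For an eigenvalue $\mu\in[0,\rho^2]$, the coordinates evolve by $r^+=\mu r-(1-\mu)x$ and $x^+=\mu(r+x)$. Expanding the squares gives
\begin{equation}\label{scalar}
\frac{(r^+)^2}{1-\mu}+\mu(r+x)^2=\frac{\mu r^2}{1-\mu}+x^2 .
\end{equation}
Define $V_k:=\ip{r^k}{(I-\widehat E)^{-1}r^k}-\|r^k\|^2+\|x^k\|^2$. Summing \eqref{scalar} over the coordinates, with and without an additional factor $\mu$, we get
$$
V_{k+1}\le\rho^2V_k,\qquad\ip{r^{k+1}}{(I-\widehat E)^{-1}r^{k+1}}+\|x^{k+1}\|^2\le V_k,\qquad\forall\,k\ge2 .
$$
Since $\ip{y}{My}\ge\frac12\|y\|^2$, we have $\|y\|\le2\|My\|$. Lemma \ref{lem:wirt}(a) and \eqref{distform} then yield
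$$
\dist^2(u^k,\bK)\le4V_{k-1}\le4\rho^{2(k-3)}V_2,\qquad\forall\,k\ge3.
$$
Finally, $M^*M=A^*A+L^*L$, and $(Ly)_s=-y_s$ whenever $A_s^*Ay=0$. Lemmas \ref{lem:wirt}(a) and \ref{lem:fejer} thus give $V_2\le|u^2|^2\le s^2\|u^0\|^2$.
\end{proof}

In particular, the larger step-lengths permitted by \cite{clst} cannot improve the local rate of the sGS sweep under Assumption \ref{ass}.

An exact comparison needs a measure of speed that does not depend on a norm. For constant parameters, let $\lambda_1,\lambda_2,\ldots$ be the eigenvalues, with multiplicity, of one iteration on $\V\times\V$. We define the \emph{total relaxation time}
$$
{\sf T}:=\sum_j\frac1{1-|\lambda_j|^2},
$$
with ${\sf T}:=\infty$ if some $|\lambda_j|\ge1$. We can now state the main result.

\begin{theorem}\label{thm:main}
Suppose that Assumption \ref{ass} holds. Consider \eqref{scheme} with any sweep of multiplicity $m$, any $\cD_i\succeq0$ and any prescribed parameters. Then,
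\begin{itemize}
\item[\bf(a)] its local error factors satisfy $\sqrt2\,e_k^2\ge1-mC_sk(1-\rho^2)$ for all $k\ge1$;
\item[\bf(b)] if $e_{k_0}\le1/2$, then, for every $\varepsilon\in(0,1)$,
$$
e_k^\sgs\le\varepsilon,\qquad\forall\,k\ge3+4mC_sk_0\log(2s/\varepsilon);
$$
\item[\bf(c)] if $s\ge3$ and the parameters are constant, then ${\sf T}^\sgs\le mC_s\,{\sf T}$.
\end{itemize}
For the directly extended ADMM, in any order, these statements hold with $m=1$.
\end{theorem}
\begin{proof}
{\bf(a)} If $\rho=0$, the right-hand side is nonpositive. Otherwise, an eigenvector of $\widehat E$ for $\rho^2$ lies in $\V_s$, and Lemma \ref{lem:wirt}(b) gives $(1-\rho^2)^{-1}\le C_s(1+\theta^{-2})/2$. By Theorem \ref{thm:limit}(b),
$$
\sqrt2\,e_k^2\ge1-\frac{2mk\theta^2}{1+mk\theta^2}\ge1-mk\,\frac{2\theta^2}{1+\theta^2}\ge1-mkC_s(1-\rho^2).
$$

\smallskip\noindent
{\bf(b)} Part (a) gives $1-\rho^2\ge1/(2mC_sk_0)$, so $\rho\le\exp(-1/(4mC_sk_0))$. Apply Proposition \ref{prop:rate}.

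\smallskip\noindent
{\bf(c)} We may assume that ${\sf T}<\infty$. Triangularizing $E$ shows that each eigenvalue $\mu$ of $E$ contributes the two eigenvalues $\lambda_\pm$ of \eqref{onestep}, and $\lambda_+\lambda_-=\mu$. Hence $|\mu|<1$ and
$$
\frac1{1-|\lambda_+|^2}+\frac1{1-|\lambda_-|^2}=\sum_{j\ge0}\big(|\lambda_+|^{2j}+|\lambda_-|^{2j}\big)\ge2\sum_{j\ge0}|\mu|^j\ge2\,{\rm Re}\,\frac1{1-\mu}.
$$
It follows that ${\sf T}\ge2\tr(I-E)^{-1}$. When $\tau=1$, the characteristic polynomial of \eqref{onestep} is $\lambda^2-2\mu\lambda+\mu$, and for $\mu\in[0,1)$ both roots have modulus $\sqrt\mu$. Thus ${\sf T}^\sgs=2\tr(I-\widehat E)^{-1}$.

Compute both traces in the union of orthonormal bases of $\V_s$ and $\range(A_s)$. Every basis vector $w$ satisfies $\ip{w}{(I-\widehat E)^{-1}w}\le C_sq(w)$. In $\V_s$ this is Lemma \ref{lem:wirt}(b). In $\range(A_s)$ it holds because $\widehat Ew=0$, $q(w)\ge1/2$ and $C_s\ge2$. Lemma \ref{lem:wirt}(c) finishes the proof.
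\end{proof}

\begin{remark}
An sGS iteration uses $2s-2$ block solves, against $s$ for the direct extension. By Remark \ref{rem:random}, parts (a) and (b) also apply to the randomly permuted ADMM. If the KKT point is unique and $p_2,\ldots,p_{s-1}$ are linear, every sGS trajectory converges to $u^*$, and by \eqref{graph} it eventually follows the tangent problem. It therefore converges R-linearly with rate at most $\rho$.
\end{remark}

The next result shows that the constant in (c) is exact and that the dependence on $\varepsilon$ in (b) cannot be removed.

\begin{proposition}\label{prop:sharp}
Consider the directly extended ADMM with $\sigma_k=\tau_k=1$ and $\cD_i=0$, applied to a linear system $\cA y=0$ with scalar blocks and zero objective.
\begin{itemize}
\item[\bf(a)] For every $s\ge3$ and $C<C_s$, there is a nonsingular $s\times s$ system on which the method converges, with a spectral radius $\rho_d<1$, and
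$$
{\sf T}^\sgs\ge C\,{\sf T},\qquad1-\rho_d^2\ge C(1-\rho^2).
$$
\item[\bf(b)] There is a system with three blocks for which $e_4=0$, while $e_k^\sgs\ge2^{-k}$ for all $k$.
\end{itemize}
\end{proposition}
\begin{proof}
{\bf(a)} We construct the Gram matrix $N=A^*A$ in unnormalized coordinates. Let $D\succ0$ be its diagonal, and let $M$ be its lower triangular part including the diagonal. The eigenvalues $\nu$ of $I-E_d=AM^{-1}A^*$ on $\V$ are the nonzero eigenvalues of $M^{-1}N$. There are ${\rm rank}\,N$ of them, and they satisfy $|1-\nu|\le\rho<1$. One of them is $1$, since $E_dA_1=0$. Call $N$ \emph{good} if they are simple and lie in $(0,1]$. The all-ones matrix ${\bf1}{\bf1}^*$ is good.

If $N$ is good and $0\ne w\in\ker N$, then $N+tww^*$ is good for small $t>0$. Indeed, the old nonzero eigenvalues remain real and simple, and the one near $1$ remains equal to $1$. There is exactly one new nonzero eigenvalue, and it tends to $0$ with $t$. It is real because nonreal eigenvalues occur in pairs, and it is positive because $|1-\nu|<1$.

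Let $w$ be the unit vector proportional to
$$
\Big(\sin\frac{i\pi}s-\sin\frac{(i-1)\pi}s\Big)_{i=1}^s .
$$
It is orthogonal to $\bf1$. Starting from ${\bf1}{\bf1}^*$, apply the preceding step successively to the vectors of an orthonormal basis of $\{{\bf1},w\}^\perp$. This yields a good matrix $N_0$ with kernel $\R w$, as close to ${\bf1}{\bf1}^*$ as we wish. For small $t>0$, the matrix $N_t:=N_0+tww^*$ is good and nonsingular. Let $\nu_t$ be its new eigenvalue. All eigenvalues of $E_d$ lie in $[0,1)$, so the method converges, with $1-\rho_d^2=\nu_t$ and ${\sf T}=2/\nu_t+O(1)$ as $t\downarrow0$.

Choose unit vectors $z_t$ with $N_tz_t=\nu_tM_tz_t$ and $\ip{w}{z_t}\ge0$. Then $z_t\to w$, and $t\ip{w}{z_t}=\nu_t\ip{w}{M_tz_t}$. Hence
$$
\frac{\nu_t}t\to\frac1{\ip{w}{M_0w}}=\frac2{\ip{w}{D_0w}} .
$$
Lemma \ref{lem:wirt}(a) with $r=Aw$, written in the present coordinates, gives $(1-\rho^2)^{-1}\ge\|D_t^{-1/2}M_tw\|^2/t$. Also ${\sf T}^\sgs\ge2/(1-\rho^2)$. The lower limits of both ${\sf T}^\sgs/{\sf T}$ and $(1-\rho_d^2)/(1-\rho^2)$ are therefore at least $2\|D_0^{-1/2}M_0w\|^2/\ip{w}{D_0w}$. As $N_0\to{\bf1}{\bf1}^*$, this number tends to
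$$
\frac{2\sum_{i=1}^s\sin^2(i\pi/s)}{\sum_{i=1}^s\big(\sin(i\pi/s)-\sin((i-1)\pi/s)\big)^2}=C_s .
$$

\smallskip\noindent
{\bf(b)} Take the columns $(1;0)$, $(1;1)/\sqrt2$ and $(0;1)$. Then $E_d^2=0$ and $\rho=1/2$. All four eigenvalues of the iteration on $\V\times\V$ vanish, so $e_4=0$. The bound for sGS-ADMM is Theorem \ref{thm:limit}(a).
\end{proof}

\subsection{The Two-Block Case}

Let $s=2$, $\cQ=0$ and $\cD_i=0$, and use the sweep $1,2$. The functions $p_1$ and $p_2$ are now arbitrary closed proper convex functions. For $R_y,R_x>0$, let $\mathfrak P$ be the class of all such problems, in all finite dimensions and together with initial points, for which some KKT point satisfies
$$
\|y_2^0-y_2^*\|\le R_y,\qquad\|x^0-x^*\|\le R_x .
$$
The block $y_1^0$ is never used. Put
$$
\psi(t):=\max_{0\le\mu\le1}\mu^t(1-\mu)=\frac{t^t}{(t+1)^{t+1}},\qquad t>0.
$$
We shall use the following theorem of Gu and Yang \cite{gy}. If $F$ is a firmly nonexpansive map on a Euclidean space, $F(z^*)=z^*$ and $z^{j+1}=F(z^j)$, then
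\begin{equation}\label{guyang}
\|z^{j+1}-z^j\|^2\le\psi(j)\|z^0-z^*\|^2,\qquad\forall\,j\ge1 .
\end{equation}
The upper bound below combines \eqref{guyang} with the Douglas--Rachford form of ADMM \cite{eb}. The new part is the matching lower bound for all rules.

\begin{theorem}\label{thm:two}
For every $k\ge3$, with the infimum taken over all adaptive rules for $\sigma_j>0$ and $\tau_j\in\R$,
$$
\psi(k-\tfrac12)R_xR_y\ \le\ \inf_{\rm rules}\ \sup_{\mathfrak P}\ \eta_P^k\eta_D^k\ \le\ \psi(k-2)R_xR_y .
$$
Both bounds equal $(1+O(1/k))R_xR_y/({\rm e}k)$. The upper bound is achieved by $\sigma_j\equiv R_x/R_y$ and $\tau_j\equiv1$. For each $k$, a single $4\times4$ linear system gives the lower bound for all rules.
\end{theorem}
\begin{proof}
For the lower bound, take $p=0$, $c=0$, $\cA_1=(\cos\varphi;\sin\varphi)$ and $\cA_2=(1;0)$, with $0<\varphi<\pi/2$. The vector $w=(0;1)$ is an eigenvector of $E_d$ for $\mu=\cos^2\varphi$, and $\|A^*w\|=\sin\varphi$. The solution of $Ay=\alpha w$ has $|y_2|=\alpha\cot\varphi$. On the double, use the initial point in the proof of Theorem \ref{thm:adapt}(b), with $\alpha=R_y\tan\varphi$ and $\beta=R_x$. This pair belongs to $\mathfrak P$, and every rule gives
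$$
\eta_P^k\eta_D^k\ge\mu^kR_xR_y\tan\varphi\sin\varphi=\mu^{k-1/2}(1-\mu)R_xR_y .
$$
It remains to maximize over $\mu$.

For the upper bound, divide the objective by $R_x/R_y$. This reduces the claim to the case $\sigma=1$ and $R_x=R_y=:R$. After translating the variables and adding linear terms to the $p_i$, we may assume that the KKT point is the origin and $c=0$. Write $a_i^j:=\cA_iy_i^j$ and $z^j:=x^j+a_1^{j+1}$. The vector $z^j$ determines, in turn, $y_2^{j+1}$, $x^{j+1}=z^j+a_2^{j+1}$, $y_1^{j+2}$ and $z^{j+1}=:F(z^j)$. The map $F$ is defined on all of $\X$, and $F(0)=0$. For the differences between two such evaluations, monotonicity of $\partial p_2$ and $\partial p_1$ gives $\ip{x}{a_2}\le0$ and $\ip{x+a_1+a_2}{a_1}\le0$. Their sum is $\ip{x+a_1}{a_1+a_2}\le0$, which says that $F$ is firmly nonexpansive.

Monotonicity also gives $\ip{x^0+a_1^1+a_2^0}{a_1^1}\le0$, whence $\|z^0\|^2\le\|x^0\|^2+\|a_2^0\|^2\le2R^2$. Let $d:=a_2^k-a_2^{k-1}$ and $r^k:=\cA y^k=x^k-x^{k-1}$. We have $-\cA_2^*x^j\in\partial p_2(y_2^j)$ for $j\ge1$, and $-\cA_1^*(x^k-d)\in\partial p_1(y_1^k)$. Hence $\ip{r^k}{d}\le0$ and $\eta_D^k\le\|d\|$. Since $z^{k-1}-z^{k-2}=r^k-d$, inequality \eqref{guyang} yields
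$$
2\eta_P^k\eta_D^k\le\|r^k\|^2+\|d\|^2\le\|z^{k-1}-z^{k-2}\|^2\le2\psi(k-2)R^2 .
$$
This proves the upper bound.
\end{proof}

Since $\tau_j=0$ is allowed, the lower bound also applies to the ALM with warm-started alternating minimization, whatever its inner stopping test and penalty update.

\subsection{Nonpolyhedral Problems and Averaged Iterates}\label{sec:curved}

With curvature, the iteration is in general no longer a matrix of polynomials in one operator. A comparison is still available for the averages $\bar u^k$. Put $\cN_i:=\cQ_{ii}+\cA_i^*\cA_i$.

\begin{assumption}\label{ass2}
The point $u^*$ is a KKT point of \eqref{prob}, and, with $g^*:=-\cQ y^*-\cA^*x^*$, each map $(\partial p_i+\cN_i)^{-1}$ is differentiable at $g_i^*+\cN_iy_i^*$.
\end{assumption}

For the linear and quadratic SDP problems of Section \ref{sec:exam}, the only nonlinear map is the projection onto the semidefinite cone. It is differentiable at nonsingular matrices, so Assumption \ref{ass2} holds under strict complementarity.

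Let $\cJ_i$ be the derivative in Assumption \ref{ass2}. It is self-adjoint, being the derivative of a gradient, and monotonicity of $\partial p_i$ gives $\cJ_i\cN_i\cJ_i\preceq\cJ_i$. Give $\T_i:=\range(\cJ_i)$ the inner product $\ip{\cdot}{\cJ_i^\dag\,\cdot}$. Let $A$ be the restriction of $\cA$ to $\T$, and let $H$ represent the nonnegative quadratic form
$$
\ip{y}{\cQ y}+\sum_{i=1}^s\ip{y_i}{(\cJ_i^\dag-\cN_i)y_i},\qquad y\in\T .
$$
These data define a tangent problem of the form \eqref{qp}. For $\sigma_k=1$ and $\cD_i=0$, a block update is $(\partial p_i+\cN_i)^{-1}$ composed with an affine map. By the chain rule, the derivative of an iteration at $u^*$ acts on $\T\times\X$ as the same iteration for \eqref{qp}.

We define $e_k$ by \eqref{ek} for this linearized iteration, and $\bar e_k^{\,\sgs}$ in the same way with $\bar u^k$ in place of $u^k$. When $\bK=\{0\}$, these are the first-order error factors of the nonlinear methods at $u^*$ in the directions $\T\times\X$.

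\begin{theorem}\label{thm:avg}
The following statements hold for all $k\ge1$.
\begin{itemize}
\item[\bf(a)] Suppose that Assumption \ref{ass2} holds. Let $e_j$ be the error factors of the linearized directly extended ADMM with $\cD_i=0$, the same penalty as sGS-ADMM, and a constant step-length $\tau\in(0,2]$. Then
$$
\bar e_k^{\,\sgs}\le\frac{3s(s-1)}k\sum_{j=0}^\infty e_j .
$$
\item[\bf(b)] Suppose that Assumption \ref{ass} holds. If some method of Theorem \ref{thm:main} has $e_{k_0}\le1/2$, then
$$
\bar e_k^{\,\sgs}\le\frac{s(s-1)\sqrt{3mk_0}}k .
$$
\end{itemize}
\end{theorem}
\begin{proof}
{\bf(a)} We may assume that $\Sigma:=\sum_je_j$ is finite. Let $\Phi$ be the linearized direct iteration, and write $(g,r):=\cR(u)$ and $(\Delta y,\Delta x):=\Phi u-u$. Then $M\Delta y=-(g+A^*r)$ and $\Delta x=\tau(r+A\Delta y)$. Since $2\ip{\Delta y}{M\Delta y}\ge\|\Delta y\|^2+\|A\Delta y\|^2$, we have
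$$
\|\Delta y+g\|^2+\|A\Delta y+r\|^2\le\|g\|^2+\|r\|^2 .
$$
Hence $\|\Phi u-u\|\le3\|\cR(u)\|$. The function $\dist(\cdot,\bK)$ is a seminorm, and $u=\Phi^nu+\sum_{j<n}\Phi^j(u-\Phi u)$. Letting $n\to\infty$ gives
$$
\dist(u,\bK)\le3\Sigma\,\|\cR(u)\|,\qquad\forall\,u\in\T\times\X .
$$
Apply this to $u=\bar u^k$ and use Lemma \ref{lem:fejer}.

\smallskip\noindent
{\bf(b)} Here $H=0$, so $\dist(u,\bK)\le\|\cR(u)\|/\theta$. Theorem \ref{thm:limit} gives $1/\theta\le\sqrt{3mk_0}$, and Lemma \ref{lem:fejer} finishes the proof.
\end{proof}

\begin{remark}
If $e_j\le B\vartheta^j$ in (a), with $\vartheta<1$, then $\lceil6s(s-1)B/(1-\vartheta)\rceil$ averaged sGS iterations halve the linearized error. One can then restart from the average, as in \cite{ahll}. Part (b) shows that, for a fixed number of blocks, this gives a quadratic speed-up over every prescribed tuning of the directly extended ADMM, on every instance that satisfies Assumption \ref{ass}.
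\end{remark}

\section{Conclusions}\label{sec:concl}

Near a strictly complementary solution of a polyhedral problem, the penalty and the step-length do not affect the determinant of an ADMM iteration. This yields a lower bound on each instance for all prescribed parameters. The untuned sGS-ADMM matches it up to a factor that depends only on the number of blocks, the multiplicity of the competing sweep and the accuracy. For $s\ge3$, the exact worst-case cost of replacing the direct sweep by the sGS sweep, measured in total relaxation time, is $1/(1-\cos(\pi/s))$. On general two-block convex problems, the same identity shows that adaptive parameter rules cannot improve the leading constant in the worst-case product of the residuals.

Our multi-block comparisons are local, and for nonpolyhedral problems they concern averaged, linearized iterates. They do not cover the iterations spent before the active face is identified, or solutions without strict complementarity.

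\end{document}
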